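\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{A Short Proof of the Leakage Bound for Deterministic Work-Conserving Schedulers with Fair Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who shares a scheduler with a user can learn when the user issues jobs by timing his own. Gong and Kiyavash gave a lower bound on this leakage for deterministic work-conserving schedulers with unit-size jobs and a Bernoulli user. Their argument assumes that the user wins ties at least half of the time, and it relies on the steady-state solution of a queue by $z$-transforms. Under that assumption, and after correcting a misprint in the equation that defines the constant, we prove their bound for all arrival rates by one induction and the entropy chain rule. The induction controls each time slot separately, so no steady state is needed. We also give a short proof of their exact leakage formula for first-come-first-serve scheduling. Examples show that neither the assumption nor the correction can be dropped, and that the factor $1/2$ in the bound is best possible at low rates.
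\end{abstract}

\section{Introduction}

\IEEEPARstart{J}{obs} that compete for a server delay one another, and these delays carry information. A party who submits jobs and records when they finish therefore has a \emph{timing side channel} into the activity of the other parties. Such channels have been demonstrated in cloud servers~\cite{ristenpart} and in home routers~\cite{pets}. Reserving separate slots for each party closes the channel, but leaves the server idle while work is waiting.

Gong and Kiyavash~\cite{GK} asked how much must leak if the server never idles in this way. Their main theorem~\cite[Theorem~4.7]{GK} concerns deterministic work-conserving (det-WC) schedulers with unit-size jobs and a Bernoulli user of rate $\lambda$. It says that an attacker of rate $\omega<1-\lambda$ can learn at least a fraction $\omega(z_0-1)/(2z_0)$ of the user's entropy, where $z_0$ is a root of an explicit polynomial. For the best $\omega$, this fraction tends to $1/2$ as $\lambda\to0$.

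The statement printed in~\cite{GK} needs two repairs, both dictated by its proof. First, the proof assumes that the user has priority in ties at least half of the time. We call this \emph{fair tie-breaking} and make it a hypothesis. Second, two weights in the polynomial are interchanged relative to the distribution from which it is computed. If either repair is omitted the statement is false, as we show in the Appendix. The contributions of this paper are as follows.
\begin{itemize}
\item We give a self-contained proof of the repaired theorem for all $\lambda$ and all $\omega<1-\lambda$ (Theorem~\ref{thm:main}). The attack is that of~\cite{GK}, as is the observation that a job sent into an empty system can reveal the user's action in the same slot. What we remove is the queueing analysis: the stationary distribution, convergence to it, and its computation by transforms. An induction of a few lines takes their place.
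\item We prove the exact leakage formula for first-come-first-serve (FCFS) scheduling~\cite[Theorem~4.3]{GK}, in which the attacker goes first among simultaneous arrivals (Theorem~\ref{thm:fcfs}). A supporting line and a count of idle slots replace four appendices of~\cite{GK}.
\item We exhibit a det-WC scheduler with fair tie-breaking that attains the fraction $1/2$ as $\lambda\to0$. In~\cite[Corollary~4.6]{GK} this property is claimed for work-conserving time division multiple access (WC-TDMA), whose fraction in fact tends to $1$.
\end{itemize}

\section{Related Work}

Queues were first analyzed as timing channels between cooperating parties. Anantharam and Verd\'u~\cite{AV} studied the capacity of a single-server queue, and Ghassami and Kiyavash~\cite{GhK} computed the capacity of the covert channel between two users of an FCFS scheduler. For side channels, Kadloor and Kiyavash~\cite{KK} measured the privacy of work-conserving policies by estimation error, allowing the attacker arbitrarily small jobs. Gong, Kiyavash and Venkitasubramaniam~\cite{GKV} showed that an attacker who keeps an FCFS server busy can count the user's jobs between his own, an idea we use in Theorem~\ref{thm:fcfs}.

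The closest work is~\cite{GK}, and we know of no other proof of its lower bound. There, the steady-state probability of an empty queue is taken from a transform analysis by Bruneel~\cite{bruneel}. Only an inequality is needed, however, and that inequality is an instance of Kingman's exponential tail bound~\cite{K64}. Our induction is the classical inductive proof of that bound~\cite{K70},~\cite[\S2.4]{kleinrock}, indexed by time slots instead of customers. The concavity argument in Theorem~\ref{thm:fcfs} is also classical; see, e.g.,~\cite{KV}. Both arguments are given in full below. The only outside facts we use are the law of large numbers and basic properties of entropy~\cite{CT}.

\section{Problem Formulation}

This section fixes the model, which is that of~\cite{GK}. We write $\bA^k$ for $(A_1,\dots,A_k)$, and similarly for other sequences. Logarithms are to base $2$, and $H(p)$ is the binary entropy function when $p$ is a number.

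\subsection{System Model}

Time is divided into slots $t=1,2,\dots$. In slot $t$ the user issues $\delta_t\in\{0,1\}$ jobs and the attacker issues $a_t\in\{0,1\}$ jobs. The $\delta_t$ are i.i.d.\ Bernoulli with rate $0<\lambda<1$. We call the attacker's jobs \emph{probes}; the $k$th arrives at time $A_k$ and departs at time $D_k$. The attacker chooses $a_t$ from his departures up to time $t$ and a private random variable $R$ independent of $\bd$. An attack is \emph{admissible} if $k/A_k$ converges almost surely to a constant $\omega<1-\lambda$.

Whenever a job is present in slot $t$, a det-WC scheduler serves one, chosen as a function of the arrivals in slots $1,\dots,t$. That job departs at time $t+1$. Let $q(t)$ be the number of jobs carried over into slot $t$. For every such scheduler,
\begin{equation}
q(1)=0,\qquad q(t+1)=\bigl(q(t)+a_t-(1-\delta_t)\bigr)_+ .
\label{eq:queue}
\end{equation}
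Thus only probes raise the backlog, and only \emph{silent} slots, those with $\delta_t=0$, lower it. A \emph{tie} occurs in slot $t$ if $q(t)=0$ and $a_t=\delta_t=1$. The party served in that slot \emph{wins} the tie.

\subsection{Information Leakage Metric}

\begin{definition}
Let $m=a_1+\dots+a_n$. The leakage and the leakage ratio of a scheduler are
\begin{equation}
\mathcal{L}(\lambda)=\sup\ \liminf_{n\to\infty}\frac{I(\bd^n;\bA^m,\bD^m)}{n},
\qquad
\mathcal{R}(\lambda)=\frac{\mathcal{L}(\lambda)}{H(\lambda)},
\end{equation}
where the supremum is over admissible attacks.
\end{definition}

We write $\sup$ and $\liminf$ because the maximum and the limit need not exist. All our upper bounds also hold with $\limsup$.

\section{Information Leakage in Work-Conserving Schedulers}

We first prove the lower bound and then treat FCFS. Both proofs use the \emph{periodic sampling} attack of~\cite{GK}, which we start at a random phase.

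Fix $0<\omega<1-\lambda$ and put $\alpha_\omega=\lceil1/\omega\rceil-1/\omega$. Let $T$ equal $\lfloor1/\omega\rfloor$ with probability $\alpha_\omega$ and $\lceil1/\omega\rceil$ otherwise, so that $\EE T=1/\omega$. Independently of $\bd$, the attacker draws $A_1$ with $\PP(A_1=t)=\omega\PP(T\ge t)$ for $t\ge1$, and separates later probes by independent copies of $T$. This attack has rate $\omega$. Moreover, by induction on $t$,
\begin{equation}
\PP(a_t=1)=\omega\PP(T\ge t)+\sum_{s=1}^{t-1}\PP(a_{t-s}=1)\,\PP(T=s)=\omega .
\label{eq:flat}
\end{equation}

\subsection{Deterministic Schedulers with Fair Tie-Breaking}

The assumption that the user wins ties half of the time can be read as counting slots or as counting ties. We allow both readings.

\begin{definition}
A det-WC scheduler has \emph{fair tie-breaking} if at least one of the following holds.
\begin{itemize}
\item[(F1)] The user wins every tie in a fixed set $U$ of slots with $\liminf_n|U\cap[1,n]|/n\ge1/2$.
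\item[(F2)] Under each periodic sampling attack, the expected number of ties that the user wins in the first $n$ slots is at least half the expected number of ties, up to $o(n)$.
\end{itemize}
\end{definition}

Nothing is assumed about the order of service when $q(t)>0$.

\begin{theorem}
\label{thm:main}
For each $0<\omega<1-\lambda$, the equation\footnote{In~\cite[(43)]{GK} the weights $\alpha_\omega$ and $1-\alpha_\omega$ are interchanged. The left side of~\eqref{eq:root} is the generating function of the increment $Y_k$ defined in the proof there. See Appendix~\ref{app:weights}.}
\begin{equation}
\alpha_\omega z^2(1-\lambda+\lambda z)^{\lfloor1/\omega\rfloor}
+(1-\alpha_\omega)\,z\,(1-\lambda+\lambda z)^{\lceil1/\omega\rceil}
=z^{\lceil1/\omega\rceil}
\label{eq:root}
\end{equation}
has exactly one root $z_0$ outside the unit circle, and $z_0>1$. Every det-WC scheduler with fair tie-breaking satisfies
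\begin{equation}
\mathcal{L}(\lambda)\ \ge\ \sup_{0<\omega<1-\lambda}\frac{\omega(z_0-1)}{2z_0}\,H(\lambda).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\omega$ and use periodic sampling.

\emph{The root.} Given $T$, let $N$ be $\mathrm{Binomial}(T,1-\lambda)$; this is the number of silent slots from one probe up to the next. Put $\phi(x)=\EE x^N=\EE(\lambda+(1-\lambda)x)^T$. Dividing~\eqref{eq:root} by $z^{\lceil1/\omega\rceil+1}$ turns it into $\phi(1/z)=1/z$. Since $\phi(0)>0$, $\phi(1)=1$ and $\phi'(1)=(1-\lambda)/\omega>1$, there is $\sigma\in(0,1)$ with
\begin{equation}
\EE\,\sigma^N=\sigma .
\label{eq:fixed}
\end{equation}
The polynomial $(\phi(x)-\phi(\sigma))/(x-\sigma)$ is nonconstant, has nonnegative coefficients, and equals $1$ at $x=1$. Its modulus is therefore below $1$ for $|x|<1$, so $\phi$ has no other fixed point there. Hence $z_0=1/\sigma$.

\emph{The queue.} We claim that for every slot $t$ and every integer $j$,
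\begin{equation}
\PP\bigl(a_t=1,\ q(t)\ge j\bigr)\le\omega\sigma^j .
\label{eq:tail}
\end{equation}
For $j\le0$ this follows from~\eqref{eq:flat}. For $j\ge1$ we use induction on $t$. By~\eqref{eq:queue}, a positive backlog requires an earlier probe. If the latest one was in slot $t-s$, and $r$ of the slots $t-s,\dots,t-1$ were silent, then $q(t)=(q(t-s)+1-r)_+$. The gap that follows a probe and the number of silent slots in it are distributed as $(T,N)$, independently of the backlog that the probe found. Therefore
\begin{equation*}
\begin{aligned}
\PP\bigl(a_t=1,\ q(t)\ge j\bigr)
&=\sum_{s=1}^{t-1}\sum_{r=0}^{s}\PP(T=s,N=r)\,\PP\bigl(a_{t-s}=1,\ q(t-s)\ge j-1+r\bigr)\\
&\overset{(a)}{\le}\omega\sigma^{j-1}\,\EE\,\sigma^N\overset{(b)}{=}\omega\sigma^j,
\end{aligned}
\end{equation*}
where $(a)$ is the induction hypothesis (the sum is empty for $t=1$) and $(b)$ is~\eqref{eq:fixed}. Taking $j=1$, we see that the event $E_t=\{a_t=1,\ q(t)=0\}$ satisfies
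\begin{equation}
\PP(E_t)\ge\omega(1-\sigma)\qquad\text{for every }t.
\label{eq:empty}
\end{equation}

\emph{The information.} Let $G_t$ be the event that $E_t$ occurs and the scheduler would serve the user in slot $t$ if $\delta_t=1$. For $t\le n$, this event is determined by $(\bd^{t-1},\bA^m)$, and so is independent of $\delta_t$. On $G_t$ the attacker learns $\delta_t$, because the probe of slot $t$ departs at time $t+1$ exactly when $\delta_t=0$. Hence
\begin{equation*}
H(\delta_t\mid\bd^{t-1},\bA^m,\bD^m)\le\PP(G_t^c)\,H(\delta_t\mid G_t^c)=\bigl(1-\PP(G_t)\bigr)H(\lambda),
\end{equation*}
and the chain rule gives
\begin{equation}
I(\bd^n;\bA^m,\bD^m)\ge H(\lambda)\sum_{t=1}^n\PP(G_t).
\label{eq:info}
\end{equation}
Under (F1), $G_t=E_t$ for $t\in U$. For (F2), note that a tie in slot $t$ has probability $\lambda\PP(E_t)$, and a tie won by the user has probability $\lambda\PP(G_t)$. In either case~\eqref{eq:empty} shows that the sum in~\eqref{eq:info} is at least $\frac n2\,\omega(1-\sigma)-o(n)$, which proves~\eqref{eq:main}.
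\end{IEEEproof}

Because~\eqref{eq:empty} holds in every slot, it does not matter how the user's slots are arranged. If the user wins all ties in an arbitrary fixed set $U$, the proof gives $I(\bd^n;\bA^m,\bD^m)\ge|U\cap[1,n]|\,\omega(1-\sigma)H(\lambda)$ for every $n$, and the attacker need not know $U$. At low rates the bound has a closed form.

\begin{corollary}
\label{cor:low}
For $\lambda\le1/4$, every det-WC scheduler with fair tie-breaking satisfies
\begin{equation}
\mathcal{R}(\lambda)\ge\frac{1}{2(1+\sqrt\lambda)^2}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
For $\omega\ge1/2$ we have $\alpha_\omega=2-1/\omega$, and $\phi(x)-x$ is a quadratic with roots $1$ and $\sigma$. The product of the roots gives
\begin{equation*}
\sigma=\frac{\alpha_\omega\lambda+(1-\alpha_\omega)\lambda^2}{(1-\alpha_\omega)(1-\lambda)^2}
=1-\frac{1-\omega-\lambda}{(1-\omega)(1-\lambda)^2}.
\end{equation*}
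With $\omega=1-\sqrt\lambda$ we get $\omega(1-\sigma)=(1+\sqrt\lambda)^{-2}$.
\end{IEEEproof}

The limiting value $1/2$ cannot be improved (Appendix~\ref{app:sharp}).

\subsection{First-Come-First-Serve}

FCFS serves jobs in order of arrival. As in~\cite{GK}, a probe is placed ahead of a user's job from the same slot. The attacker then wins all ties, so Theorem~\ref{thm:main} does not apply, but the leakage can be computed exactly. For integers $s\ge0$ let $g(s)=H(\delta_1+\dots+\delta_s)$, and extend $g$ linearly between consecutive integers.

\begin{theorem}
\label{thm:fcfs}
For FCFS with the attacker first among simultaneous arrivals,
\begin{equation}
\mathcal{L}_{FCFS}(\lambda)=(1-\lambda)\,g\!\left(\frac1{1-\lambda}\right).
\label{eq:fcfs}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $S_s=\delta_1+\dots+\delta_s$. The increment $g(s)-g(s-1)=I(\delta_1;S_s)$ is nonnegative, and it is nonincreasing in $s$ because $\delta_1\to S_s\to S_{s+1}$ is a Markov chain. So $g$ is nondecreasing and concave.

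Put $A_0=1$, $T_k=A_k-A_{k-1}$ and $X_k=\sum_{A_{k-1}\le t<A_k}\delta_t$. Since $D_k=A_k+q(A_k)+1$, recursion~\eqref{eq:queue} shows that $\bD^k$ is a function of $(\bA^k,\bX^k)$.

\emph{Converse.} Take any admissible attack and condition on $R$. By induction on $k$, the value of $\bX^{k-1}$ fixes $\bA^k$, and the event that it takes this value involves only slots before $A_{k-1}$. Given that event, $X_k$ is $\mathrm{Binomial}(T_k,\lambda)$. The chain rule therefore gives
\begin{equation*}
I(\bd^n;\bA^m,\bD^m)\le H(\bX^m\mid R)=\EE\sum_{k=1}^m g(T_k).
\end{equation*}
Let $s\mapsto u+vs$ be a supporting line of $g$ at $1/(1-\lambda)$. Then $v\ge0$ and $u\ge g(0)=0$, so the right side is at most $u\,\EE m+vn$. As $\lim\EE m/n<1-\lambda$, the leakage is at most $u(1-\lambda)+v$, which is the right side of~\eqref{eq:fcfs}.

\emph{Achievability.} Use periodic sampling, and let $J_t$ indicate that the server is idle in slot $t$. Counting the slots before time $D_k$ according to their use gives
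\begin{equation*}
D_k-1=k+X_1+\dots+X_k+\sum_{t<A_k}J_t .
\end{equation*}
So $(\bA^m,\bD^m,\mathbf{J}^n)$ determines $\bX^m$. With $p_n=\frac1n\sum_{t\le n}\EE J_t$, it follows that
\begin{equation*}
I(\bd^n;\bA^m,\bD^m)\overset{(a)}{=}H(\bD^m\mid\bA^m)\ge H(\bX^m\mid\bA^m)-H(\mathbf{J}^n)
\overset{(b)}{\ge}\EE\sum_{k=1}^m g(T_k)-nH(p_n).
\end{equation*}
Here $(a)$ holds because $\bA^m$ is independent of $\bd^n$ and the two determine $\bD^m$, and $(b)$ uses subadditivity and concavity of entropy. By the law of large numbers and bounded convergence, the last expectation is $n\omega g(1/\omega)+o(n)$.

Summing $q(t+1)=q(t)+a_t+\delta_t-1+J_t$ gives $p_n=1-\lambda-\omega+\EE q(n+1)/n$. Any $\lceil1/\omega\rceil$ consecutive slots contain a probe, so $q(n+1)\le1+\sum_t a_tq(t)$, where $t$ runs over the last $\lceil1/\omega\rceil$ slots up to $n$. By~\eqref{eq:tail}, this has bounded expectation. Hence $\mathcal{L}_{FCFS}(\lambda)\ge\omega g(1/\omega)-H(1-\lambda-\omega)$, and we let $\omega\uparrow1-\lambda$.
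\end{IEEEproof}

In particular $\mathcal{R}_{FCFS}(\lambda)\ge1-\lambda$, since $g(1)=H(\lambda)$.

\section{Conclusion}

The lower bound of Gong and Kiyavash for det-WC schedulers with fair tie-breaking follows from two facts. In every slot, a probe meets an empty system with probability at least $\omega(1-1/z_0)$. Each such probe that would lose a tie reveals $H(\lambda)$ bits. Neither fact requires the steady state of the queue. The bound is tight for this class as $\lambda\to0$; we have not determined the least leakage in the class at a fixed rate.

\appendix

The examples below delimit Theorem~\ref{thm:main} and are not used in its proof. Their schedulers serve each party's jobs in order of arrival. They choose the party from the slot number, the current arrivals, and the four counts of jobs issued and completed by each party.

Let $b_t=1$ if a probe is present in slot $t$ but the user is served, and $b_t=0$ otherwise. For any attack, $(R,\bb^{t-1})$ determines the attacker's arrivals and departures up to time $t$. Thus $(\bA^m,\bD^m)$ is a function of $R$, $\bb^n$, the four counts after slot $n$, and $\delta_{n+1},\delta_{n+2},\dots$. Since $R$ and these later arrivals are independent of $\bd^n$,
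\begin{equation}
I(\bd^n;\bA^m,\bD^m)\le H(\bb^n\mid R)+4\log(n+1).
\label{eq:upper}
\end{equation}

\subsection{The Tie-Breaking Assumption Cannot Be Dropped}
\label{app:fair}

If the attacker always has priority, then $b_t\equiv0$ and nothing leaks. In~\cite{GK} the assumption is motivated by the scheduler's not knowing which party is the attacker, but this alone does not suffice either. Give priority to the party that has issued more jobs so far, deciding equal counts by the parity of the slot. Consider any admissible attack, of rate $\omega$.

If $\omega>\lambda$, then almost surely $b_t=0$ for all large $t$, so $H(\bb^n)=o(n)$. If $\omega\le\lambda$, note that $H(b_t\mid R,\bb^{t-1})$ is at most the probability that a probe is present in slot $t$. So $H(\bb^n\mid R)$ is at most the expected number of busy slots, which is at most $2\lambda n+o(n)$. By~\eqref{eq:upper}, $\mathcal{R}(\lambda)\le2\lambda/H(\lambda)$, whichever party the attacker is. This tends to $0$ as $\lambda\to0$.

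\subsection{Tightness at Low Rates}
\label{app:sharp}

Let $U$ have density $1/2$, and let $\pi_U$ be the det-WC scheduler that gives the attacker priority except at ties in $U$. It satisfies (F1). For any attack, $\PP(b_t=1)$ equals $\lambda\PP(E_t)$ for $t\in U$ and vanishes otherwise. Let $r_n$ be the average of $\PP(E_t)$ over $U\cap[1,n]$. By~\eqref{eq:upper} and concavity,
\begin{equation}
I(\bd^n;\bA^m,\bD^m)\le\tfrac n2\,H(\lambda r_n)+o(n).
\label{eq:piU}
\end{equation}
Hence $\mathcal{R}(\lambda)\le1/2$ for $\lambda\le1/2$, which matches Corollary~\ref{cor:low} as $\lambda\to0$.

WC-TDMA gives the user priority in odd slots and the attacker priority in even slots. It does not attain $1/2$. Use periodic sampling with $\lambda<1/4$ and $\omega=1-\sqrt\lambda$. For even $t$, the event $E_t\cap\{a_{t+1}=1\}$ is independent of $(\delta_t,\delta_{t+1})$ and has probability at least $\alpha_\omega(1+\sqrt\lambda)^{-2}$. On this event, the probe of slot $t+1$ is served at once exactly when $\delta_t=\delta_{t+1}=0$. The argument for~\eqref{eq:info}, applied to pairs of slots, gives
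\begin{equation*}
\mathcal{R}_{WC\text{-}TDMA}(\lambda)\ge\frac{\alpha_\omega}{(1+\sqrt\lambda)^2}\cdot\frac{H(2\lambda-\lambda^2)}{2H(\lambda)}\longrightarrow1
\qquad(\lambda\to0).
\end{equation*}

\subsection{The Weights in the Root Equation}
\label{app:weights}

Suppose the weights in~\eqref{eq:root} are interchanged. For small $\lambda$ and $\omega\uparrow1-\lambda$, the root other than $0$ and $1$ is then
\begin{equation*}
\frac{\alpha_\omega(1-\lambda)^2}{\alpha_\omega\lambda^2+(1-\alpha_\omega)\lambda}\longrightarrow\frac{(1-\lambda)(1-2\lambda)}{2\lambda^2},
\end{equation*}
and~\eqref{eq:main} would give
\begin{equation}
2\mathcal{R}(\lambda)\ge\frac{1-3\lambda}{1-2\lambda}=1-\lambda+o(\lambda).
\label{eq:false}
\end{equation}
We show that this fails under (F1). Take a large integer $K$, let $\lambda=1/(2K)$, and use $\pi_U$ with $U$ consisting of every other block of $K^2$ consecutive slots.

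Fix any attack and a block of $U$. Call slot $t$ \emph{wasted} if $E_t$ fails. To a tie at a slot $t$ of the block, other than its last $K+1$ slots, charge the wasted slots in $[t+1,t+K+1]$ that precede the next tie. No slot is charged twice, and slot $t+1$ is always charged because $q(t+1)=1$. Now condition on $R$ and $\bd^t$. Until the next tie the attacker sees only $b_s=0$, so he follows a fixed plan. There are two cases.
\begin{itemize}
\item The plan omits a slot of $[t+2,t+K+1]$. With probability $(1-\lambda)^K\ge1/2$ this whole interval is silent, and the omitted slot is charged.
\item The plan probes in all $K$ of these slots. With probability $\lambda=1/(2K)$ we have $\delta_{t+1}=1$. Then the backlog stays positive and all $K$ slots are charged.
\end{itemize}
In both cases the expected charge is at least $3/2$. If $e$ is the sum of $\PP(E_t)$ over the block, it follows that $K^2-e\ge\frac32\lambda(e-K-1)$. Thus
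\begin{equation*}
\frac{e}{K^2}\le r:=\frac{1+6\lambda^2}{1+\frac32\lambda}.
\end{equation*}
By~\eqref{eq:piU}, concavity of $H$, and $\lambda H'(\lambda)/H(\lambda)\to1$,
\begin{equation*}
2\mathcal{R}(\lambda)\le\frac{H(\lambda r)}{H(\lambda)}\le1-(1-r)\frac{\lambda H'(\lambda)}{H(\lambda)}=1-\tfrac32\lambda+o(\lambda),
\end{equation*}
which contradicts~\eqref{eq:false} for large $K$.

\end{document}
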